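# ON THE n-STEP QUADRATIC CONVERGENCE OF COMBINED CONJUGATE GRADIENT AND QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Nocedal's theorem that the interleaved BFGS and conjugate gradient method, restarted every $n$ steps, is locally $n$-step quadratically convergent. The function is $C^2$, with a Hessian that is positive definite and Lipschitz continuous at the minimizer. The line searches are local and asymptotically exact.

One induction treats both kinds of step. It also covers the restarted variable storage method with updates from Broyden's restricted class. Quadratic termination under exact line searches is obtained as a corollary and is not used in the proof.

## CHAPTER I
## INTRODUCTION

Nocedal [1] studied two ways of accelerating the conjugate gradient (CG) method by quasi-Newton (QN) updates: the interleaved method and the variable storage (VSCG) method. His main convergence result, Theorem 7.6, says that a cycle of $n$ interleaved steps squares the error, up to a constant. The proof there is an outline based on the theory of Stoer [2], [3], which extends the approach of Cohen [4]. One first establishes quadratic termination. One then runs the method a second time on the quadratic model, bounds the derivatives of the iteration maps near that run, and estimates the differences between the two sets of points, directions and matrices.

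We give a complete proof that needs none of these steps. If the last gradient of a cycle is not already small enough, the $n$ directions are nearly conjugate. They therefore form a well conditioned basis, and the last gradient has a second order component along each of them.

The induction is modelled on the classical one of Hestenes and Stiefel [5]. For the ordinary restarted CG method, the closest earlier work is that of McCormick and Ritter [6] and Lenard [7]. As we recall it, this work already argues from approximate conjugacy. We claim no priority for that idea, and we have not compared the arguments line by line. The simplification offered here is that an exact subspace property (Lemma 4.1) and a single formula for the direction, (4.8), dispose of all the updates and all the kinds of step together. We know of no other complete proof of the rate for the combined methods.

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$ and Hessian $h$. We write
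$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .$$
Norms are Euclidean, and $[a_1,\dots,a_m]$ is the span of the vectors $a_i$. Broyden's class of updates is $U_\theta=\theta U_1+(1-\theta)U_0$, where
$$
\begin{aligned}
U_1(B,s,y)&=\Big(I-\frac{sy^T}{s^Ty}\Big)B\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}&&\text{(BFGS)},\\
U_0(B,s,y)&=B-\frac{Byy^TB}{y^TBy}+\frac{ss^T}{s^Ty}&&\text{(DFP)}.
\end{aligned}\tag{1.1}
$$
We always take $\theta\ge0$. The restricted class is $0\le\theta\le1$. It is standard that $U_\theta$ is symmetric and positive definite if $B$ is and $s^Ty>0$. From (1.1), the range of $U_\theta-B$ lies in $[s,By]$, and $U_\theta$ is unchanged when $s$ and $y$ are multiplied by the same nonzero number.

## CHAPTER II
## COMBINED METHODS

We describe one algorithm that contains both methods. It runs in cycles of $n$ steps. Number the points of a cycle $x_0,\dots,x_n$, and let $H$ be its starting matrix, which is symmetric and positive definite.

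Let $\mathcal M_k$ be the set of matrices obtainable from $H$ by a succession of updates, possibly none, using distinct pairs $(s_j,y_j)$ with $j<k$. Thus $\mathcal M_0=\{H\}$.

**Algorithm A:** Put $H_0=H$ and $d_0=-Hg_0$. For $k=1,\dots,n-1$ choose $B\in\mathcal M_{k-1}$ and take either of the following steps.

(QN) $\quad H_k=U_1(B,s_{k-1},y_{k-1}),\qquad d_k=-H_kg_k$.

(CG) $\quad H_k=B,\qquad d_k=-H_kg_k+\beta_kd_{k-1}$.

Here $\beta_k$ is the Fletcher-Reeves, Polak-Ribière or Hestenes-Stiefel parameter, respectively
$$
\frac{g_k^TBg_k}{g_{k-1}^TH_{k-1}g_{k-1}},\qquad
\frac{y_{k-1}^TBg_k}{g_{k-1}^TH_{k-1}g_{k-1}},\qquad
\frac{y_{k-1}^TBg_k}{y_{k-1}^Td_{k-1}}.\tag{2.1}
$$
A CG direction that is not downhill is replaced by $-H_kg_k$. In every case $H_k\in\mathcal M_k$.

The new point $x_{k+1}=x_k+\lambda_kd_k$, $\lambda_k>0$, satisfies
$$
g_{k+1}^Td_k=\mu_k\,g_k^Td_k,\qquad |\mu_k|\le\alpha\|g_k\|,\qquad f(x_{k+1})\le f(x_k),\tag{2.2}
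$$
where $\alpha\geq 0$ is fixed. The search is local: $x_{k+1}$ lies in the connected component of $\{f\le f(x_k)\}$ that contains $x_k$. This convention, used in Chapter VI of [1], is needed because the hypotheses on $f$ will be local.

The next cycle starts at $x_n$, with a matrix from $\mathcal M_n$ or with the initial matrix $\bar H$ of the whole run. If some $g_k=0$, all later points are set equal to $x_k$.

### A. The Interleaved Method

Take QN steps with $B=H_{k-1}$ for $k\le r$, and Fletcher-Reeves steps with $B=H_r$ for $k>r$. This is the method of Theorem 7.6 in [1]. Near the solution none of its directions has to be replaced (see Chapter III). Any other interleaving of BFGS and CG steps is also included.

Formula (7.4) of [1] is printed with Euclidean norms and a shifted index. We read it, in agreement with (2.3) and (6.10) there, as the CG method with metric $H_r$ begun along $-H_rg_r$. This is the method whose termination the proof in [1] invokes.

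### B. The Variable Storage Method

Take only CG steps, with $B$ a matrix formed at an earlier point of the cycle. Updates may be skipped or discarded at will.

## CHAPTER III
## LOCAL ESTIMATES

**Assumption 3.1** The function $f$ is $C^2$ near $x^*$, $g(x^*)=0$, $h(x^*)$ is positive definite, and $\|h(x)-h(x^*)\|\le\Lambda\|x-x^*\|$ near $x^*$.

The substitution $z=h(x^*)^{1/2}(x-x^*)$ carries a run of Algorithm A into another run. Each matrix $B$ becomes $h(x^*)^{1/2}Bh(x^*)^{1/2}$, and $\alpha$ and $\Lambda$ change by fixed factors. We therefore assume $x^*=0$, $f(0)=0$ and $h(0)=I$.

Let $D$ be a closed ball about $0$, of radius $\rho$, on which $\|h(x)-I\|\le\Lambda\|x\|\le\frac12$. On $D$,
$$
\tfrac14\|x\|^2\le f(x)\le\tfrac34\|x\|^2,\qquad \tfrac12\|x\|\le\|g(x)\|\le\tfrac32\|x\|.\tag{3.2}
$$
If $\|x_0\|\le\rho/2$, then $f>f(x_0)$ on the boundary of $D$. The whole run then stays in $D$, and $\|x_k\|\le\sqrt3\,\|x_j\|$ for $j\le k$. Put
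$$\gamma_k=\|g_k\|,\qquad u_k=s_k/\|s_k\|,\qquad v_k=y_k/\|s_k\|.$$
Constants in the symbol $O$ depend only on $n$, $\Lambda$, $\alpha$ and a number $\kappa\ge 1$ that will bound the matrices. From (3.2), (2.2) and $v_k=\int_0^1h(x_k+ts_k)u_k\,dt$ we obtain
$$\gamma_k\le6\gamma_j\quad(j\le k),\qquad s_k=O(\gamma_k),\tag{3.3}$$
$$\|v_k-u_k\|\le\tfrac12,\qquad v_k=u_k+O(\gamma_k),\qquad u_k^Tg_{k+1}=O(\gamma_k^2).\tag{3.4}$$

The algorithm is well defined for small $x_0$. Since $u_k^Tv_k\ge\frac12$, all matrices are positive definite and the denominators in (2.1) are positive. We may also assume $|\mu_k|\le\frac13$. Along a downhill unit direction with initial slope $-a$, the second derivative of $f$ lies in $[\frac12,\frac32]$. Hence $f$ falls by at least $a^2/3$ before the slope vanishes, and rises by at most $a^2/9$ before the slope reaches $a/3$. All this happens within distance $3\gamma_k$, so (2.2) can be met for any admissible $\mu_k$.

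Suppose that only the Fletcher-Reeves parameter is used, and let $t_k=-g_k^Td_k/g_k^TH_kg_k$. Then $t_k=1$ at a restart or a QN step, and $t_k=1+\mu_{k-1}t_{k-1}$ at a CG step. So $\frac12\le t_k\le\frac32$, and every direction is downhill. This is Al-Baali's argument [8].

The next lemma controls the matrices from one cycle to another. Its quadratic case goes back to Fletcher [9], and a similar bound of Stoer is quoted in [1, Theorem 6.13].

**Lemma 3.5** There is a constant $c=c(n,\Lambda,\kappa)$ with the following property. Let the symmetric matrix $B$ have its eigenvalues in $[a,b]$, where $1/\kappa\le a\le1\le b\le\kappa$, and let $0\le\theta\le1$. Then $U_\theta(B,s_j,y_j)$ has its eigenvalues in $[a-c\gamma_j,\ b+c\gamma_j]$.

**Proof:** Write $u=u_j$. The matrix $U_\theta(B,u,u)$ maps $u$ to $u$. For $z\perp u$,
$$z^TU_1(B,u,u)z=z^TBz,\qquad z^TU_0(B,u,u)z=\min_t\,(z+tu)^TB(z+tu).$$
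Both numbers lie between $a\|z\|^2$ and $b\|z\|^2$. So $U_\theta(B,u,u)$ has its eigenvalues in $[a,b]$.

For $\|v-u\|\le\frac12$ the denominators in $U_\theta(B,u,v)$ satisfy $u^Tv\ge\frac12$ and $v^TBv\ge1/(4\kappa)$. The update is thus uniformly Lipschitz in $v$ on that ball. By (3.4),
$$U_\theta(B,s_j,y_j)=U_\theta(B,u,v_j)=U_\theta(B,u,u)+O(\gamma_j).\qquad ///$$

## CHAPTER IV
## RATE OF CONVERGENCE

We first consider one cycle. Let $W_k=[Hg_0,\dots,Hg_k]$. The following property holds exactly, whatever the line searches. It is familiar for QN methods; see Gill and Leonard [10].

**Lemma 4.1** For $0\le k<n$, the space $W_k$ contains $d_0,\dots,d_k$ and all vectors $Bg_j$ with $B\in\mathcal M_k$ and $j\le k$.

**Proof:** By induction, $d_0,\dots,d_{k-1}\in W_k$. Suppose that the range of $B-H$ lies in $W_k$, as it does for $B=H$. For $j<k$, both $s_j$ and $By_j=Hy_j+(B-H)y_j$ lie in $W_k$. An update of $B$ with the pair $(s_j,y_j)$ therefore has the same property, and so does every $B\in\mathcal M_k$. It follows that $Bg_j\in W_k$ for $j\le k$. In particular $H_kg_k\in W_k$, and hence $d_k\in W_k$. ///

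**Proposition 4.2** Consider a cycle that lies in $D$. Suppose that the matrices $H_k$, and the matrices $B$ chosen at its steps, have their eigenvalues in $[1/\kappa,\kappa]$. Then $\gamma_n\le C_0\gamma_0^2$, where $C_0$ depends only on $n,\Lambda,\alpha,\kappa$.

**Proof:** We may assume $\gamma_n>0$. Put $\delta=\gamma_0$ and $\eta=\delta^2/\gamma_n$. By (3.3),
$$\gamma_j\gamma_k=O(\delta^2),\qquad \delta^2\le6\eta\gamma_k\qquad(0\le j,k\le n).\tag{4.3}$$
If $\eta>\eta_0$ for a fixed $\eta_0>0$, then $\gamma_n<\delta^2/\eta_0$ and we are done. So we may assume that $\eta$ is below a small constant depending only on $n,\Lambda,\alpha,\kappa$. This will be used finitely many times.

We show by induction that, for $k=0,\dots,n-1$,
$$u_j^Tu_k=O(\delta^2/\gamma_k)\qquad(j<k),\tag{4.4}$$
$$d_k=O(\gamma_k),\qquad g_k^Td_k=-g_k^TH_kg_k+O(\delta^2\gamma_k).\tag{4.5}$$
Both statements hold for $k=0$. Let $1\le k\le n$, and assume them for all smaller indices.

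**Part 1: The gradient is nearly orthogonal to $W_{k-1}$.**

For $j<i<k$, (3.3), (3.4) and (4.4) give
$$u_j^Ty_i=\|s_i\|\,u_j^Tv_i=O(\gamma_i)\,O(\delta^2/\gamma_i+\gamma_i)=O(\delta^2).$$
Hence
$$u_j^Tg_k=u_j^Tg_{j+1}+\sum_{j<i<k}u_j^Ty_i=O(\delta^2)\qquad(j<k).\tag{4.6}$$
By (4.3) and (4.4), the Gram matrix of $u_0,\dots,u_{k-1}$ is $I+O(\eta)$, so its eigenvalues are at least $\frac12$. These $k$ vectors lie in $W_{k-1}$, whose dimension is at most $k$. Every $w\in W_{k-1}$ is therefore a sum $\sum c_ju_j$ with $\sum c_j^2\le2\|w\|^2$, and
$$w^Tg_k=O(\delta^2\|w\|)\qquad(w\in W_{k-1}).\tag{4.7}$$
If $k=n$, then $W_{n-1}=\mathbb R^n$, and the choice $w=g_n$ proves the proposition. It remains to establish (4.4) and (4.5) when $k<n$.

**Part 2: All the rules give nearly the same direction.**

Let $B\in\mathcal M_{k-1}$ be the matrix chosen at step $k$. Write $u,v,y,\gamma$ for $u_{k-1},v_{k-1},y_{k-1},\gamma_{k-1}$. We claim that, before any replacement,
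$$d_k=-Bg_k+(u^TBg_k)\,u+O(\delta^2).\tag{4.8}$$

The Hestenes-Stiefel direction is
$$d^{HS}=-Bg_k+\frac{v^TBg_k}{v^Tu}\,u .$$
It satisfies (4.8), because $v=u+O(\gamma)$, $v^Tu\ge\frac12$ and $\gamma\gamma_k=O(\delta^2)$.

For a QN step, multiplying $U_1(B,u,v)$ by $g_k$ gives
$$d_k=d^{HS}+O(|u^Tg_k|)=d^{HS}+O(\delta^2).$$
This is the relation between BFGS and CG used by Nazareth [11] and Buckley [12].

The three parameters in (2.1) are $N/E$, $N'/E$ and $N'/E'$, where
$$N=g_k^TBg_k,\qquad N'=y^TBg_k,\qquad E=g_{k-1}^TH_{k-1}g_{k-1},\qquad E'=y^Td_{k-1}.$$
Since $Bg_{k-1}$ and $d_{k-1}$ lie in $W_{k-1}$ and are $O(\gamma)$, (4.7) and (4.5) give
$$N-N'=g_k^TBg_{k-1}=O(\delta^2\gamma),\qquad E'-E=g_k^Td_{k-1}+O(\delta^2\gamma)=O(\delta^2\gamma).$$
Also $N'=O(\gamma^2)$ and $E\ge\gamma^2/\kappa$, and $E'\ge E/2$ by (4.3). So the three parameters differ by $O(\delta^2/\gamma)$. As $d_{k-1}=O(\gamma)$, the three directions differ by $O(\delta^2)$. This proves (4.8).

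**Part 3: The new direction is nearly orthogonal to the old ones.**

From (4.8), (4.3) and (4.6),
$$d_k=O(\gamma_k),\qquad g_k^Td_k=-g_k^TBg_k+O(\delta^2\gamma_k)\le-\frac{\gamma_k^2}{2\kappa}.$$
Thus $d_k$ is downhill and is not replaced, and $\|d_k\|\ge\gamma_k/(2\kappa)$. We have proved (4.5) for a CG step, where $H_k=B$. For a QN step its second relation holds with no error term.

By (4.8), $u^Td_k=O(\delta^2)$. Now let $j\le k-2$. Lemma 4.1 gives $Bv_j\in W_{k-1}$, so (3.4) and (4.7) yield
$$u_j^TBg_k=(Bv_j)^Tg_k+O(\gamma_j\gamma_k)=O(\delta^2).$$
Moreover, by (4.4) and (3.3),
$$(u^TBg_k)\,u_j^Tu=O(\gamma_k)\,O(\delta^2/\gamma)=O(\delta^2).$$
Hence (4.8) gives $u_j^Td_k=O(\delta^2)$ for every $j<k$. Dividing by $\|d_k\|$ gives (4.4). ///

We now number the points consecutively through all the cycles.

**Theorem 4.9** Let $f$ satisfy Assumption 3.1, let $\alpha\ge0$, and let $\bar H$ be symmetric and positive definite. There exist $\varepsilon,C>0$ such that the following holds. If $\|x_0-x^*\|\le\varepsilon$, then Algorithm A, started with $\bar H$ and using updates from the restricted class, is well defined and converges to $x^*$, and
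$$\|x_{i+n}-x^*\|\le C\,\|x_i-x^*\|^2\qquad\text{for all } i\equiv0\pmod n .$$
The constants do not depend on the choices made in the algorithm or on whether the matrix is ever reset.

**Proof:** Use the normalization of Chapter III. Choose $\kappa\ge2$ so that the eigenvalues of $\bar H$ lie in $[2/\kappa,\kappa/2]$, and put $\delta_l=\gamma_{ln}$. Take $\varepsilon$ so small that Chapter III applies and
$$C_0\delta_0\le\tfrac12,\qquad 12nc\,\delta_0\le1/\kappa .$$

Suppose that $\delta_m\le2^{-m}\delta_0$ for $m\le l$. By (3.3),
$$\sum_{j<(l+1)n}\gamma_j\le6n\sum_{m\le l}\delta_m\le12n\delta_0 .$$
Every matrix of cycle $l$ comes from $\bar H$ by updates with distinct pairs of index less than $(l+1)n$. Applying Lemma 3.5 to one update at a time, we find that its eigenvalues lie in $[1/\kappa,\ \kappa/2+1/\kappa]\subset[1/\kappa,\kappa]$. Proposition 4.2 now gives
$$\delta_{l+1}\le C_0\delta_l^2\le\delta_l/2 .$$
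By induction this holds for all $l$. The theorem follows from (3.2) and (3.3). ///

Theorem 4.9 contains Theorem 7.6 of [1] and the corresponding assertion made there for the VSCG method. The termination results for these two methods, Theorems 5.17 and 5.36 of [1], follow from the same estimate. More general termination results may be found in [13] and [14].

**Corollary 4.10** Let $f$ be a strictly convex quadratic, and let the line searches be exact. For any $x_0$, any symmetric positive definite $H$ and any updates with $\theta\ge0$, Algorithm A reaches $x^*$ in at most $n$ steps.

**Proof:** After normalization $f(x)=\frac12\|x\|^2$, so $D$ can be any ball about $0$. The finitely many matrices used in the first cycle have their eigenvalues in some interval $[1/\kappa,\kappa]$. Multiplying all points and directions by $t>0$ gives another cycle with the same matrices. Proposition 4.2 yields $t\gamma_n\le C_0t^2\gamma_0^2$. Dividing by $t$ and letting $t\to0$ gives $\gamma_n=0$. ///
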